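# Unsupervised Feature Selection Competes with Lipschitz and Rate-Limited Autoencoders on Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection keeps some of the input features, whereas an autoencoder computes new ones. We determine the worst-case cost of this restriction, in mean squared error, for data drawn from a mixture of $M$ log-concave distributions. A polynomial-time rule that sees only the covariance matrix selects $O(Mk\log(eL)/\varepsilon)$ features. From them, an affine decoder comes within a factor $1+\varepsilon$ of every autoencoder that has $k$ latent coordinates and whose encoder and decoder have Lipschitz constants with product at most $L$. Against arbitrary encoders and decoders whose code carries at most $b\ge1$ nats on each component, $O(Mb/\varepsilon)$ features suffice. Neither bound depends on the dimension, the spectrum or the mixture weights. Both are optimal up to universal constants for $\varepsilon\le1/10$ and $L\ge10^5$, even if the selected features may be decoded nonlinearly. The main step is a denoising theorem: under any log-concave prior and white Gaussian noise, the best affine denoiser matches the Bayes denoiser once its signal-to-noise ratio is multiplied by a universal constant. The proof uses the slicing theorem and Letwin's recent variance inequality for quadratic forms. We also give a generalization bound for selection from samples.

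## 1 Introduction

The dimension of data can be reduced by extracting features or by selecting them. An autoencoder (AE) extracts a short code through a nonlinear map and reconstructs the input through another. Feature selection returns original coordinates, which can be named and measured separately. Selection is therefore preferred when interpretation matters, provided that little accuracy is lost.

Wu and Cheng [1] start from this comparison. They formulate unsupervised feature selection with an unrestricted reconstruction map and approach it with an AE. Their analysis and experiments then use linear encoders and decoders, and they report that the linear model already performs well. This raises a question that an analysis of stability does not address: *how many original features does a linear decoder need in order to do as well as a nonlinear AE?*

Against linear AEs the answer is known, since $\Theta(k/\varepsilon)$ features match $k$ principal components within a factor $1+\varepsilon$ [4, 6, 7]. Against nonlinear AEs two restrictions are unavoidable. The AE must be limited, because one real number can encode a whole vector. The distribution must also be limited, because a curve can visit arbitrarily many unrelated directions. We answer the question for Lipschitz, rate-limited and gated linear AEs on mixtures of log-concave distributions. Our contributions are as follows.

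- We assign each such AE a capacity $K$, equal to $k\log(eL)$ in the Lipschitz case. On a mixture of $M$ log-concave laws, one set of $O(MK/\varepsilon)$ features with an affine decoder is within a factor $1+\varepsilon$ of all AEs of capacity $K$ (Theorem 2). Such a set can be learned from samples (Theorem 3).
- We show that order $MK/\varepsilon$ features can be necessary for each of the three types, for mixtures of Gaussians and with any decoder. This holds for $\varepsilon\le1/10$, with $L\ge10^5$ in the Lipschitz case and $k\ge2$ in the gated case (Theorem 4).
- We prove that, for a log-concave signal with arbitrary covariance in white Gaussian noise, nonlinear denoising is worth at most a universal factor in signal-to-noise ratio (Theorem 1).

We next review related work and fix notation. We then describe the method, state the guarantees and apply them to common architectures. All proofs are in the Supplementary Material.

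## 2 Related work

**Unsupervised feature selection algorithms.** AE-based selectors include those of [1–3]. With a linear decoder, the task is column subset selection. Volume sampling and its derandomization give sharp comparisons with principal component analysis (PCA) [4–7], and its error can be expressed through an effective dimension [8]. Our selection rule is this known algorithm. What is new is its guarantee against nonlinear encoders.

**Limits of nonlinear encoders.** Lipschitz encoder–decoder pairs define the stable manifold widths of Cohen et al. [9], who relate worst-case error to metric entropy. For log-concave sources, entropy comparisons [10, 11] relate the rate–distortion function to the Gaussian one, but the gap in rate grows with the dimension. They give little when the code is much shorter than the input. Sample-dependent choice of coordinates is compared with PCA for Gaussian data in [12]. The closest precedent for our treatment of linear codes is [13], which bounds by $O(k)$ the gain from $k$ linear measurements in a strongly log-concave model with two-sided Hessian bounds. We know of no earlier dimension-free relative-error guarantee against nonlinear encoders for general log-concave data.

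**Denoising and stochastic localization.** Linear estimators are near-minimax in several classical models [14, 15]. Our question is Bayesian, and our tool is stochastic localization [16, 17]. Guan [18] bounded the posterior covariance for isotropic log-concave priors, which led to the slicing theorem [19]. Letwin [20] proved the Kannan–Lovász–Simonovits (KLS) inequality for quadratic forms. The full inequality is proved in [21] and is related to estimation error in [22]. The resulting bounds on estimation error are for isotropic priors or are governed by the largest variance. We need the whole spectrum, since a few large directions may carry nearly all the variance and little of the error. Whitening does not help, because it changes both the noise and the loss.

## 3 Notations and preliminary

Let $m$, $s$, $k$ and $n$ denote the numbers of features, selected features, latent coordinates and samples. The data vector $X\in\mathbb R^m$ has covariance $\Sigma$ with eigenvalues $\lambda_j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a random vector $V$, put $\|V\|_2^2=\mathbb E|V|^2$ and $\operatorname{Var}V=\|V-\mathbb EV\|_2^2$. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $c,C,C_0,\dots$ are positive universal constants.

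A law is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. It is *$t$-strongly log-concave* if $V(x)-t|x|^2/2$ is convex. It is *isotropic* if it has mean zero and identity covariance.

For $A\succeq0$, the effective dimension is $d(A)=\operatorname{tr}[A(I+A)^{-1}]$. For real $s$ with $0<s<\operatorname{rank}A$, let $\gamma_s(A)$ be the unique $\gamma>0$ satisfying $d(A/\gamma)=s$. Put $\gamma_s(A)=0$ if $s\ge\operatorname{rank}A$.

Let $W_t$ be a standard Brownian motion independent of $X$, and let $Y_t=tX+W_t$. This is an observation of $X$ with noise variance $1/t$. The errors of the best denoiser and the best affine denoiser are

$$\operatorname{mmse}(t)=\|X-\mathbb E[X\mid Y_t]\|_2^2,\qquad \operatorname{lin}(t)=\sum_j\frac{\lambda_j}{1+t\lambda_j}=\frac{d(t\Sigma)}t .$$

Both are nonincreasing, and $\operatorname{mmse}\le\operatorname{lin}$. We use the following known facts.

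**(F1) Log-concave laws [23, 24].** Log-concavity is preserved by linear maps and by conditioning on linear measurements. An affine function $\ell$ of a log-concave vector satisfies $\mathbb E\ell^4\le C(\mathbb E\ell^2)^2$. If $X\sim\mu$ is $t$-strongly log-concave, then $\operatorname{Var}\varphi(X)\le\operatorname{Lip}(\varphi)^2/t$ for real $\varphi$, and $\mathbb Ee^{\langle\theta,X-\mathbb EX\rangle}\le e^{|\theta|^2/(2t)}$. By the variational formula for relative entropy, for every law $\nu$ and every random variable $Z$,

$$|\operatorname{mean}\nu-\operatorname{mean}\mu|^2\le\frac2t\operatorname{KL}(\nu\|\mu),\qquad \operatorname{Var}\mathbb E[X\mid Z]\le\frac2t\,I(X;Z).\tag{1}$$

**(F2) Gaussian observations [16–18, 25].** If $X$ is log-concave, its law given $Y_t$ is $t$-strongly log-concave. The mean $a_t$ and covariance $A_t\preceq I/t$ of this law satisfy

$$da_t=A_t\,dB_t,\qquad dA_t=\sum_l\Gamma_{l,t}\,dB_{l,t}-A_t^2\,dt .$$

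Here $B$ is a Brownian motion and the entries $(\Gamma_{l,t})_{ij}$ are the posterior third central moments. Also, $2I(X;Y_t)=\int_0^t\operatorname{mmse}(u)\,du$.

**(F3) Quadratic forms [20, Theorem 1.2].** If $X$ is isotropic and log-concave and $H$ is symmetric, then $\operatorname{Var}\langle HX,X\rangle\le8\|H\|_{\rm F}^2$. Taking $H=\mathbb E[X_lXX^{\rm T}]$ and applying Cauchy–Schwarz gives

$$\sum_{i,j}(\mathbb EX_iX_jX_l)^2\le8\quad\text{for every }l.$$

With another universal constant, this also follows from [21].

**(F4) Slicing [19]; see [10] for the entropy form.** A log-concave density $p$ on $\mathbb R^r$ with covariance $A$ satisfies $\sup p\cdot\sqrt{\det A}\le C^r$. Hence its relative entropy to the Gaussian with the same mean and covariance is at most $Cr$.

**(F5) Lower tails [26, Theorem 1.1].** Suppose $V\in\mathbb R^p$ satisfies $\mathbb E\langle v,V\rangle^4\le h(\mathbb E\langle v,V\rangle^2)^2$ for all $v$. Take $n\ge Ch(p+\log(2/\delta))/\eta^2$ independent copies. With probability at least $1-\delta$, the empirical mean of $\langle v,V\rangle^2$ is at least $(1-\eta)\mathbb E\langle v,V\rangle^2$ for all $v$ simultaneously.

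## 4 Method

**Autoencoders and their capacity.** An AE maps $X$ to a code $Z$ and outputs $f(Z)$ for a measurable decoder $f$. Its error is $\mathbb E|X-f(Z)|^2$. We consider three types.

- **(A1) Lipschitz.** Here $Z=g(X)\in\mathbb R^k$ and $\operatorname{Lip}(f)\operatorname{Lip}(g)\le L$, with $k,L\ge1$. The capacity is $K=k\log(eL)$.
- **(A2) Rate-limited.** The encoder is arbitrary and may be randomized. For some $b\ge1$, it satisfies $I(X;Z)\le b$ when $X$ is drawn from any one of the components in Assumption 1 below. The capacity is $K=b$.
- **(A3) Gated linear.** Here $Z=(\sigma(X),P_{\sigma(X)}X)$. The gate $\sigma$ is any measurable map with at most $e^b$ values, $b\ge0$, and each matrix $P_a$ has $k\ge1$ rows. The capacity is $K=k+b$.

The decoder is unrestricted in (A2) and (A3). For $K\ge1$, let $\mathrm{OPT}_K$ be the infimum of the errors of all these AEs of capacity at most $K$.

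**Formalization of feature selection.** For $S\subseteq\{1,\dots,m\}$, let

$$R(S)=\min_{H\text{ affine}}\mathbb E|X-H(X_S)|^2 .$$

We seek a small set $S$ with $R(S)\le(1+\varepsilon)\mathrm{OPT}_K$.

**The selection algorithm.** We use derandomized volume sampling [5, 6]. Let $e_a(A)$ be the $a$-th elementary symmetric polynomial in the eigenvalues of $A$, and define

$$\Phi_a(A)=(a+1)\frac{e_{a+1}(A)}{e_a(A)},\qquad A/j=A-\frac{A_{\cdot j}A_{j\cdot}}{A_{jj}} .$$

If $\operatorname{rank}\Sigma\le s$, select features that index a column basis of $\Sigma$; then $R(S)=0$. Otherwise start from $A=\Sigma$ and repeat the following for $a=s,s-1,\dots,1$.

1. Give each feature $j$ with $A_{jj}>0$ the score $\Phi_{a-1}(A/j)$.
2. Select a feature $j$ of least score, and replace $A$ by $A/j$.

The decoder is least squares regression on the selected features. The algorithm needs no knowledge of the mixture or of the competing AE.

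## 5 Reconstruction guarantees and generalization

**Assumption 1.** *The law of $X$ is $\sum_{i=1}^Mw_i\mu_i$, where the weights $w_i>0$ sum to one and each $\mu_i$ is log-concave.*

The components may overlap, have unrelated covariances, or lie in different affine subspaces. Gaussian mixtures and mixtures of uniform laws on convex bodies are examples.

**Denoising.** The first theorem concerns a single component.

**Theorem 1 (Denoising).** *There is a universal constant $\Lambda\ge1$ such that, for every log-concave $X$ in any dimension and every $t>0$,*

$$\operatorname{lin}(\Lambda t)\le\operatorname{mmse}(t)\le\operatorname{lin}(t).$$

*In particular, $\operatorname{lin}(t)\le\Lambda\operatorname{mmse}(t)$.*

In the first inequality the constant multiplies the signal-to-noise ratio and leaves the error unchanged. This is what makes a factor $1+\varepsilon$ possible below.

To apply the theorem, we reveal $Y_t$ to the decoder of an AE. The posterior is strongly log-concave, and we show that an AE of capacity $K$ can then remove only $O(K/t)$ further error. This yields a constraint on the spectrum.

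**Proposition 1.** *Under Assumption 1, for all $\tau>0$ and $K\ge1$,*

$$d(\tau\Sigma)\le\tau\,\mathrm{OPT}_K+C_0MK .$$

**Reconstruction error bound.** The effective dimension also controls the error of the selection algorithm.

**Theorem 2 (Selection versus extraction).** *Under Assumption 1, for every $K\ge1$ and every integer $s>C_0MK$, the algorithm returns a set $S$ of at most $s$ features with*

$$R(S)\le\frac{s+1}{s-C_0MK}\,\mathrm{OPT}_K .$$

*Thus $O(MK/\varepsilon)$ features give $R(S)\le(1+\varepsilon)\mathrm{OPT}_K$ for $\varepsilon\in(0,1]$.*

There is no additive term, so the bound remains informative when the AE's error is a tiny fraction of the total variance.

**Generalization error bound.** Let $w_{\min}=\min_iw_i$.

**Theorem 3 (Generalization).** *Let Assumption 1 hold, let $K\ge1$ and $\varepsilon,\delta\in(0,1)$, and suppose that*

$$s\ge\frac{CMK}{\varepsilon},\qquad n\ge\frac{C\,(s\log(em)+1/\delta)}{w_{\min}\,\varepsilon^2}.$$

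*Run the algorithm on the empirical covariance of $n$ independent samples, and fit the affine decoder $\widehat H$ on the same samples. With probability at least $1-\delta$, the selected set $\widehat S$ satisfies, for a fresh sample $X$,*

$$\mathbb E_X|X-\widehat H(X_{\widehat S})|^2\le(1+\varepsilon)\mathrm{OPT}_K .$$

**Optimality.** The number of features cannot be reduced by more than a constant factor.

**Theorem 4 (Lower bound).** *Let $M\ge1$ and $0<\varepsilon\le1/10$. Fix one of the types (A1)–(A3) and its parameters, with $L\ge10^5$ in (A1) and $k\ge2$ in (A3), and let $K$ be its capacity. There are a mixture of $M$ possibly degenerate Gaussians and an AE of this type with the following property. Every set of at most $cMK/\varepsilon$ features, with any measurable decoder, has error greater than $1+\varepsilon$ times that of the AE.*

## 6 Examples

Table 1 lists capacities of common models. Under Assumption 1, each is matched within a factor $1+\varepsilon$ by $O(MK/\varepsilon)$ fixed features.

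**Table 1.** Capacities of common models.

| Model | Type | Capacity $K$ |
|---|---|---|
| Feedforward AE with bottleneck $k$, 1-Lipschitz activations, and product of spectral norms at most $L$ | A1 | $k\log(eL)$ |
| Any AE with $N\ge3$ possible codewords | A2 | $\log N$ |
| Variational AE whose mean KL term is at most $b\ge1$ on each component | A2 | $b$ |
| Top-$k$ sparse AE with $N$ atoms and any decoder | A3 | $k+k\log(eN/k)$ |
| $k$ features chosen separately for each input, with any decoder | A3 | $k+k\log(em/k)$ |
| $k$ fixed features with any decoder, as in the objective of [1] | A3 | $k$ |

The third row uses that the KL term bounds $I(X;Z)$ from above. In the fourth and fifth rows, the gate is the set of active indices.

## 7 Discussion

**Effect of $L$.** In the worst case, a latent coordinate is worth $\Theta(\log L)$ linear ones for large $L$. Width and depth enter the bound only through $L$. For a network of depth $D$ whose layers have bounded spectral norms, $O(MkD/\varepsilon)$ features suffice.

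**Effect of $M$.** An AE can reuse its latent coordinates on different components, while a fixed feature set cannot. Theorem 4 shows that the resulting factor $M$ is necessary. Letting $M$ grow also shows that no bound in terms of $K$ and $\varepsilon$ alone holds for all distributions.

**Effect of $n$.** The sample size is logarithmic in $m$. Unlike the number of features, it depends on the smallest mixture weight. We do not claim that it is optimal.

**Computational complexity.** The algorithm evaluates at most $sm$ characteristic polynomials of $m\times m$ matrices and solves one least squares problem.

**Limitations.** The universal constants are large and have not been optimized. The results concern squared error, and we make no claim about uniform stability of the selected set. Fact (F3) is taken from recent preprints.

## 8 Conclusions

On mixtures of $M$ log-concave laws, $O(MK/\varepsilon)$ original features and an affine decoder are within a factor $1+\varepsilon$ of every Lipschitz, rate-limited or gated linear AE of capacity $K$. This number is optimal in the range of Theorem 4. The result follows from a dimension-free comparison of affine and optimal denoising. The best constant in that comparison remains open.

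# Supplementary Material

Sections A–C concern one log-concave vector. We restrict it to the affine hull of its support, so that it has a density and an invertible covariance. Noise orthogonal to that hull carries no information, and the case of a point mass is trivial.

## A The posterior covariance

The first lemma is a version of Guan's bound [18] for arbitrary covariance. As in [18], we follow a spectral potential along the localization process. A related weighted estimate for moment maps is [20, Theorem 2.5].

**Lemma 1.** *For log-concave $X$ and every $t>0$,*

$$\mathbb E\operatorname{tr}A_t^2\le14\operatorname{tr}\Sigma^2,\qquad \operatorname{mmse}(t)\ge\operatorname{tr}\Sigma-14\,t\operatorname{tr}\Sigma^2 .$$

*Proof.* Fix $u>0$. Let $\psi(x)=x^2/(1+x)$ and

$$\Psi(A)=\operatorname{tr}\psi(uA)=\operatorname{tr}\big[uA-I+(I+uA)^{-1}\big].$$

Apply Itô's formula to $\Psi(A_t)$, writing $J=(I+uA_t)^{-1}$. The first-order drift is $-u\operatorname{tr}[(I-J^2)A_t^2]\le0$. The second-order drift is $u^2\sum_l\operatorname{tr}(J\Gamma_lJ\Gamma_lJ)$.

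Work in an eigenbasis of $A_t$. Let $x_i$ be the eigenvalues of $uA_t$, and let $\kappa_{ijl}$ be the third moments of the centered and whitened posterior. The second-order drift equals

$$\frac1u\sum_{i,j,l}\kappa_{ijl}^2\,\frac{x_i}{(1+x_i)^2}\cdot\frac{x_jx_l}{1+x_j}.$$

The first fraction is at most $1/4$. The second is at most $\psi(\max\{x_j,x_l\})\le\psi(x_j)+\psi(x_l)$. By (F3) and the symmetry of $\kappa$, the drift is therefore at most $4\Psi(A_t)/u$.

Thus $e^{-4t/u}\Psi(A_t)$ is a nonnegative local supermartingale, and

$$\mathbb E\Psi(A_t)\le e^{4t/u}\Psi(\Sigma)\le e^{4t/u}u^2\operatorname{tr}\Sigma^2 .$$

Since $A_t\preceq I/t$, we also have $u^2\operatorname{tr}A_t^2\le(1+u/t)\Psi(A_t)$. Taking $u=4t$ proves the first claim, because $5e<14$. The second follows from

$$\operatorname{tr}\Sigma-\operatorname{mmse}(t)=\operatorname{Var}a_t=\int_0^t\mathbb E\operatorname{tr}A_v^2\,dv .\qquad\square$$

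## B Autoencoders on strongly log-concave laws

The first part of the next proof chains mutual information, as in [27]. The second adapts Maurey's use of the Prékopa–Leindler inequality [28].

**Lemma 2.** *If $X$ is $t$-strongly log-concave, every AE of type (A1) or (A3) and capacity $K$ has error at least $\operatorname{Var}X-C_1K/t$.*

*Proof.* Translating and rescaling the data preserves types and capacities. We may therefore assume that $t=1$ and $\mathbb EX=0$.

*Type (A1).* The claim is clear if $f$ or $g$ is constant. Otherwise rescale the code so that $\operatorname{Lip}(f)\le1$ and $\operatorname{Lip}(g)\le L$. For $i\ge0$ let $Z_i=g(X)+2^{-i}G_i$, with independent standard Gaussian vectors $G_i$. By (F1), each coordinate of $g(X)$ has variance at most $L^2$. The Gaussian channel bound gives

$$I(X;Z_i)\le\tfrac k2\log(1+4^iL^2).$$

The $Z_i$ are independent given $X$, so $I(X;Z_i,Z_{i+1})\le k\log(1+4^{i+1}L^2)$.

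Put $F=f(g(X))$ and $F_i=f(Z_i)$, so that $\|F-F_i\|_2\le2^{-i}\sqrt k$. By (1) and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\langle X,F-F_0\rangle&=\sum_{i\ge0}\mathbb E\big\langle\mathbb E[X\mid Z_i,Z_{i+1}],\,F_{i+1}-F_i\big\rangle\\&\le\sum_{i\ge0}\sqrt{2k\log(1+4^{i+1}L^2)}\;2^{1-i}\sqrt k\ \le\ CK .\end{aligned}$$

Let $\beta=\mathbb E[X\mid Z_0]$. By (1), $\|\beta\|_2^2\le k\log(1+L^2)\le2K$. Since $X-\beta$ is orthogonal to functions of $Z_0$,

$$\begin{aligned}\|X-F\|_2^2&\ge\|X-\beta\|_2^2-2\,\mathbb E\langle X-\beta,F-F_0\rangle\\&\ge\operatorname{Var}X-2K-2CK-2\sqrt{2Kk}.\end{aligned}$$

As $k\le K$, this proves the claim.

*Type (A3).* First consider one linear map $U=PX$. Replacing $P$ by a matrix with the same row space, we may assume that its rows are orthonormal. Let $e^{-V}$ be the density of $X$, let $p$ be the density of $U$, and put $\beta(y)=\mathbb E[X\mid U=y]$. Strong convexity gives, for all $x,x',\theta$,

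$$\begin{aligned}-V\Big(\frac{x+x'}2\Big)&\ge-\frac{V(x)+V(x')}2+\frac{|x-x'|^2}8\\&\ge\frac{\langle\theta,x\rangle-V(x)}2+\frac{-\langle\theta,x'\rangle-V(x')}2-\frac{|\theta|^2}2 .\end{aligned}$$

Apply the Prékopa–Leindler inequality to the fibers over $y$, $y'$ and their midpoint, and then Jensen's inequality on the first two fibers. When $p(y)p(y')>0$, we obtain

$$p\Big(\frac{y+y'}2\Big)\ge\sqrt{p(y)p(y')}\,\exp\Big(\frac{\langle\theta,\beta(y)-\beta(y')\rangle}2-\frac{|\theta|^2}2\Big).$$

Choose $\theta=(\beta(y)-\beta(y'))/2$. Fix $y'$ with $p(y')\ge\frac14\sup p$, put $\beta^*=\beta(y')$, and integrate over $y$. This yields

$$\mathbb E\exp\big(|\beta(U)-\beta^*|^2/8\big)\le2^{k+1}.\tag{2}$$

If $P=0$, then (2) holds with $\beta^*=0$. Since $\mathbb E\beta(U)=0$, Jensen's inequality also gives $|\beta^*|^2\le8(k+1)$.

Now define $U_a,\beta_a,\beta_a^*$ in this way for each value $a$ of the gate. Summing (2) over $a$ and applying Jensen's inequality gives

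$$\|\beta_\sigma(U_\sigma)-\beta^*_\sigma\|_2^2\le8(b+k+1).$$

Let $\pi_a=\mathbb P(\sigma=a\mid U_a)$. The law of $X$ given $U_a$ is 1-strongly log-concave. Conditioning it further on $\sigma=a$ produces a law at relative entropy $\log(1/\pi_a)$ from it. By (1) and the concavity of $x\log(1/x)$,

$$\|\mathbb E[X\mid Z]-\beta_\sigma(U_\sigma)\|_2^2\le2\sum_a\mathbb E\Big[\pi_a\log\frac1{\pi_a}\Big]\le2\sum_a\mathbb P(\sigma=a)\log\frac1{\mathbb P(\sigma=a)}\le2b .$$

The triangle inequality now gives $\operatorname{Var}\mathbb E[X\mid Z]\le C(k+b)$. Every decoder has error at least $\operatorname{Var}X-\operatorname{Var}\mathbb E[X\mid Z]$. $\square$

## C Proof of Theorem 1

We first bound the variance explained by a combination of exact and noisy linear measurements.

**Lemma 3.** *Let $\xi$ be isotropic and log-concave, and let $U$ consist of $r\ge0$ linear measurements of $\xi$. Let $V_j=\sqrt{q_j}\,\xi_j+G_j$, where $q_j\ge0$ and $G$ is an independent standard Gaussian vector. Then $\rho_j=\operatorname{Var}\mathbb E[\xi_j\mid U,V]$ satisfies*

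$$\sum_j\rho_j^2\le C_2\Big(r+\sum_jq_j^2\Big).$$

*Proof.* Choose numbers $D_j>q_j$. Let $X'_j=\sqrt{D_j}\,\xi_j$ and $Y'=X'+G'$, with $G'$ an independent standard Gaussian vector. We can generate $V$ from $Y'$ by scaling coordinates and adding independent noise. Hence

$$\sum_jD_j\rho_j\le\operatorname{Var}\mathbb E[X'\mid U,Y'].$$

By Lemma 1, $\operatorname{Var}\mathbb E[X'\mid Y']\le14\sum_jD_j^2$. Given $Y'$, the vector $X'$ is 1-strongly log-concave, and $U$ is a linear function of it. By Lemma 2 with a constant gate, $U$ explains at most $C_1r$ further variance. Therefore

$$\sum_jD_j\rho_j\le14\sum_jD_j^2+C_1r .$$

Let $D_j$ decrease to $q_j+\rho_j/56$. We get

$$\frac1{56}\sum_j\rho_j^2\le28\sum_jq_j^2+\frac1{112}\sum_j\rho_j^2+C_1r,$$

which proves the lemma. $\square$

We record one consequence. If $(U,X')$ has a log-concave density and $U\in\mathbb R^r$, then

$$\operatorname{Var}\mathbb E[X'\mid U]\le\sqrt{C_2r}\;\|\operatorname{Cov}X'\|_{\rm F}.\tag{3}$$

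To see this, complete the normalized principal components of $X'$ to isotropic coordinates for $(U,X')$. Then apply Lemma 3 with $q=0$, followed by Cauchy–Schwarz.

Now center and rotate $X$ so that $\Sigma$ is diagonal, and define

$$Q(t)=\sum_j\min\{1,t\lambda_j\}^2,\qquad \rho_j(t)=\frac{\operatorname{Var}\mathbb E[X_j\mid Y_t]}{\lambda_j}\in[0,1].$$

**Lemma 4.** *For every $t>0$,*

$$\sum_j\rho_j(t)^2\le C_2Q(t),\tag{4}$$

$$\int_0^t\big(\operatorname{lin}(u)-\operatorname{mmse}(u)\big)\,du\le C_3Q(t).\tag{5}$$

*Proof.* Let $H=\{j:t\lambda_j>1\}$, let $T$ be its complement, and put $r=|H|$. Then $Q(t)=r+t^2\operatorname{tr}\Sigma_T^2$. Write $Y_u^H$ and $Y_u^T$ for the two blocks of $Y_u$.

The observation $Y_t$ can be generated from $(X_H,Y_t^T)$ and independent noise. So (4) follows from Lemma 3 with $U=X_H$, $q_j=t\lambda_j$ on $T$, and $q_j=0$ on $H$.

By (F2), the left side of (5) equals $\log\det(I+t\Sigma)-2I(X;Y_t)$. The two noise blocks are independent, so

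$$I(X;Y_t)=I(X_H;Y_t^H)+I(X_T;Y_t^T)-I(Y_t^H;Y_t^T).$$

The left side of (5) is thus $\Delta_H+\Delta_T+2I(Y^H_t;Y^T_t)$, where $\Delta_H$ and $\Delta_T$ denote the same quantity for the marginals $X_H$ and $X_T$. We bound the three terms.

The term $\Delta_H$ is twice the relative entropy of $Y_t^H$ to the Gaussian with the same mean and covariance. By data processing and (F4), $\Delta_H\le Cr$.

For the marginal $X_T$, the affine denoising error is at most $\operatorname{tr}\Sigma_T$. Lemma 1 then gives

$$\Delta_T\le\int_0^t14u\operatorname{tr}\Sigma_T^2\,du=7t^2\operatorname{tr}\Sigma_T^2 .$$

For the last term, use data processing, the chain rule, and (F2) with and without conditioning on $X_H$:

$$\begin{aligned}2I(Y_t^H;Y_t^T)&\le2I(X_H;Y_t^T)=2I(X_T;Y_t^T)-2I(X_T;Y_t^T\mid X_H)\\&=\int_0^t\big\|\mathbb E[X_T\mid Y_u^T,X_H]-\mathbb E[X_T\mid Y_u^T]\big\|_2^2\,du .\end{aligned}$$

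Given $Y_u^T$, the vector $X$ has a log-concave density. Apply (3) to this conditional law, and then Lemma 1 to $X_T$. The integrand is at most

$$\sqrt{C_2r}\;\mathbb E\|\operatorname{Cov}(X_T\mid Y_u^T)\|_{\rm F}\le\sqrt{14C_2\,r\operatorname{tr}\Sigma_T^2}.$$

The last term is therefore at most $C\sqrt{r\cdot t^2\operatorname{tr}\Sigma_T^2}\le CQ(t)$. $\square$

*Proof of Theorem 1.* Put $\alpha=1/(16C_2)$. Choose $\Lambda\ge\max\{1,2/\alpha\}$ so large that

$$\frac\alpha2\Big(\frac12\log\Lambda-1\Big)>C_3,$$

and let $\tau=\Lambda t$. We use (4) when $Q$ grows substantially between $t$ and $\tau$, and (5) when it does not.

*Case 1: $Q(t)\le\alpha Q(\tau)$.* For $x\ge0$, $p=x/(1+x)$ and $\rho\in[0,1]$,

$$x(1-\rho)\ge x(1-\rho)^2=p-\rho^2+(1+x)(\rho-p)^2\ge p+\frac{p^2}2-2\rho^2 .$$

Take $x=\tau\lambda_j$ and $\rho=\rho_j(t)$, and sum over $j$. Since $p\ge\frac12\min\{1,x\}$, inequality (4) gives

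$$\tau\operatorname{mmse}(t)\ge\tau\operatorname{lin}(\tau)+\frac{Q(\tau)}8-2C_2Q(t)\ge\tau\operatorname{lin}(\tau).$$

*Case 2: $Q(t)>\alpha Q(\tau)$.* Let $N$ be the number of indices with $\tau\lambda_j\ge\sqrt\Lambda$. Every other index satisfies $t\lambda_j\le\Lambda^{-1/2}\min\{1,\tau\lambda_j\}$. Hence $Q(t)\le N+Q(\tau)/\Lambda$, and so $N\ge\alpha Q(\tau)/2$.

Suppose that $\operatorname{mmse}(t)<\operatorname{lin}(\tau)$. The integrand in (5) is nonnegative and $\operatorname{mmse}$ is nonincreasing. Applying (5) at $\tau$ therefore gives

$$C_3Q(\tau)\ge\int_t^\tau\big(\operatorname{lin}(u)-\operatorname{lin}(\tau)\big)\,du=\sum_j\Big(\log\frac{1+\tau\lambda_j}{1+t\lambda_j}-\frac{(\tau-t)\lambda_j}{1+\tau\lambda_j}\Big).$$

Every summand is nonnegative. If $\tau\lambda_j\ge\sqrt\Lambda$, the ratio inside the logarithm is at least $\sqrt\Lambda$, and the subtracted term is at most one. The sum is thus at least $N(\frac12\log\Lambda-1)>C_3Q(\tau)$, a contradiction.

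In both cases $\operatorname{mmse}(t)\ge\operatorname{lin}(\Lambda t)$. The last assertion of the theorem follows from $\operatorname{lin}(\Lambda t)\ge\operatorname{lin}(t)/\Lambda$. $\square$

## D Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Fix an AE of capacity at most $K$. Let $\mathcal E_i$ be its error under $\mu_i$, and let $\Sigma_i$ be the covariance of $\mu_i$. Draw $X\sim\mu_i$ and form $Y_t$ with noise independent of $(X,Z)$.

For types (A1) and (A3), apply Lemma 2 conditionally on $Y_t$. For type (A2), apply (1) conditionally on $Y_t$, and note that

$$I(X;Z\mid Y_t)=I(X;Z)-I(Y_t;Z)\le K .$$

Averaging over $Y_t$ gives $\mathcal E_i\ge\operatorname{mmse}(t)-CK/t$ in all three cases. Theorem 1 with $t=\tau w_i/\Lambda$ then yields

$$d(\tau w_i\Sigma_i)\le\tau w_i\mathcal E_i+C\Lambda K .$$

We have $\Sigma=\Sigma_0+\sum_iw_i\Sigma_i$, where the covariance $\Sigma_0$ of the component means has rank less than $M$. The function $d$ is subadditive on positive semidefinite matrices, because

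$$d(A+B)=\operatorname{tr}[A(I+A+B)^{-1}]+\operatorname{tr}[B(I+A+B)^{-1}]\le d(A)+d(B).$$

Thus $d(\tau\Sigma)\le M+\tau\sum_iw_i\mathcal E_i+C\Lambda MK$. Take the infimum over AEs and use $K\ge1$. $\square$

Substituting $\tau=1/\gamma_s(\Sigma)$ shows that, for every real $s>C_0MK$,

$$\gamma_s(\Sigma)\le\frac{\mathrm{OPT}_K}{s-C_0MK}.\tag{6}$$

This is trivial when $\gamma_s(\Sigma)=0$. Theorem 2 follows from (6) and the next lemma, which is a form of the known volume sampling bounds [5, 6, 8].

**Lemma 5.** *For every covariance $\Sigma$ and integer $s\ge1$, the algorithm returns $S$ with $R(S)\le(s+1)\gamma_s(\Sigma)$.*

*Proof.* We may assume that $\operatorname{rank}\Sigma>s$. Each step lowers the rank by one, so all scores are defined. Expanding principal minors gives

$$\sum_{j:A_{jj}>0}A_{jj}\,e_{a-1}(A/j)=a\,e_a(A).$$

This identity, used at $a$ and $a+1$, shows that $\Phi_a(A)$ is the average of the scores $\Phi_{a-1}(A/j)$ with weights $A_{jj}e_{a-1}(A/j)/(a\,e_a(A))$. The least score is therefore at most $\Phi_a(A)$. The final matrix is the covariance of the regression residual, and $\Phi_0$ is the trace. Hence

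$$R(S)\le\Phi_s(\Sigma)=(s+1)\gamma,\qquad\gamma=e_{s+1}(\Sigma)/e_s(\Sigma).$$

Fix $j$, and let $e'_a$ be the elementary symmetric polynomials in the eigenvalues other than $\lambda_j$. Newton's inequality $e'_{s+1}e'_{s-1}\le(e'_s)^2$ gives

$$\gamma=\frac{e'_{s+1}+\lambda_je'_s}{e'_s+\lambda_je'_{s-1}}\le\frac{e'_s}{e'_{s-1}},\qquad\text{so}\qquad\frac{\lambda_j}{\lambda_j+\gamma}\ge\frac{\lambda_je'_{s-1}}{e_s(\Sigma)} .$$

The last fractions sum to $s$ over $j$. Thus $d(\Sigma/\gamma)\ge s$, which means $\gamma\le\gamma_s(\Sigma)$. $\square$

## E Proof of Theorem 3

Let $\eta=\varepsilon/10$, and let $\widehat\Sigma$ be the empirical covariance with normalization $1/n$. By (F1), every affine function $\ell$ of $X$ satisfies

$$\mathbb E\ell^4\le C\sum_iw_i(\mathbb E_{\mu_i}\ell^2)^2\le h(\mathbb E\ell^2)^2,\qquad h=C/w_{\min}.$$

Apply (F5) to $(1,X_J)$ for each set $J$ of $\min\{m,s+1\}$ coordinates, and take a union bound over the at most $m^{s+1}$ such sets. With probability at least $1-\delta/2$, every affine function of at most $s+1$ coordinates has empirical second moment at least $1-\eta$ times its true second moment. Each coordinate of $x-\widehat H(x_{\widehat S})$ is such a function. Lemma 5, applied to $\widehat\Sigma$, then gives

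$$\mathbb E_X|X-\widehat H(X_{\widehat S})|^2\le\frac{(s+1)\gamma_s(\widehat\Sigma)}{1-\eta}.\tag{7}$$

Let $s'=s/(1+\eta)$ and $\gamma=\gamma_{s'}(\Sigma)$. We claim that $\gamma_s(\widehat\Sigma)\le\gamma$ with probability at least $1-\delta/2$. If $\gamma=0$, this holds because $\operatorname{rank}\widehat\Sigma\le\operatorname{rank}\Sigma$ almost surely. Otherwise use the ridge identity

$$\gamma\,d(A/\gamma)=\min_D\Big\{\operatorname{tr}\big[(I-D)A(I-D)^{\rm T}\big]+\gamma\|D\|_{\rm F}^2\Big\}.$$

Let $D$ be the minimizer for $A=\Sigma$, and put $\zeta=|(I-D)(X-\mathbb EX)|^2$. Minkowski's inequality gives $\mathbb E\zeta^2\le h(\mathbb E\zeta)^2$. By Chebyshev's inequality, the sample mean of $\zeta$ is at most $(1+\eta)\mathbb E\zeta$, except with probability at most $h/(n\eta^2)\le\delta/2$.

The matrix $\widehat\Sigma$ is dominated by the empirical second moment about $\mathbb EX$. On this event, using the same $D$ for $\widehat\Sigma$ gives $d(\widehat\Sigma/\gamma)\le(1+\eta)s'=s$. This proves the claim.

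By (6) and (7), the error is at most

$$\frac{s+1}{(1-\eta)\big(s/(1+\eta)-C_0MK\big)}\,\mathrm{OPT}_K .$$

The factor is at most $1+\varepsilon$ when $s\ge CMK/\varepsilon$ and $C$ is large enough. $\square$

## F Proof of Theorem 4

The construction adapts the block examples used in lower bounds for column selection [4, 6, 7].

**The distribution.** Put $v=10\varepsilon\le1$. The integer $r$ is specified below, and $q$ and then $D$ are taken large. There are $M$ blocks of features, each made of $r$ groups of $q$ coordinates, and one further label feature.

Choose $i\in\{1,\dots,M\}$ uniformly. Set the label to $iD$, and set all blocks other than block $i$ to zero. In block $i$, coordinate $l$ of group $j$ is $\xi_j+G_{jl}$, where all $\xi_j\sim N(0,v)$ and $G_{jl}\sim N(0,1)$ are independent.

**The error of selection.** Suppose that $s\le Mr/(10v)$ features are selected, of which $s_{ij}$ lie in group $j$ of block $i$. Revealing the label can only help the decoder. The posterior variance of $\xi_j$ is then $v/(1+vs_{ij})$. By convexity, every decoder has error at least

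$$\frac1M\sum_{i,j}(q-s_{ij})\Big(1+\frac v{1+vs_{ij}}\Big)\ge r(q-s)(1+0.9v).\tag{8}$$

**The error of the AE.** In the active block, let $u_j$ be the sum of group $j$ divided by $\nu\sqrt q$, where $\nu^2=1+qv$. The $u_j$ are independent standard Gaussians. The numbers $\nu u_j$ are coordinates of the block along orthonormal directions, and the remaining directions have total variance $r(q-1)$.

Suppose an AE recovers the label exactly and estimates $u$ with mean squared error at most $r/2$. Using zero in the remaining directions, it has error at most

$$r(q-1)+r\nu^2/2\le rq(1+0.5v).\tag{9}$$

We have $(1+\varepsilon)(1+0.5v)\le1+0.65v$. For large $q$, the bound (8) thus exceeds $1+\varepsilon$ times the bound (9) for all $s\le Mr/(100\varepsilon)$. It remains to build such an AE of each type with $r\ge cK$. We use that $\sqrt{2/\pi}\operatorname{sign}u_j$ estimates $u_j$ with error $1-2/\pi<0.37$.

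*Type (A2).* Take $r=\lfloor b\rfloor$, and send the label and the signs of the $u_j$. The label is constant on each component, so the information there is at most $r\log2\le b$.

*Type (A3).* Take $r=k-1+\lfloor b\rfloor\ge(k+b)/3$. One linear measurement reads the label. The others read $u_1,\dots,u_{k-1}$ by summing the corresponding groups over all blocks. The gate sends the remaining $\lfloor b\rfloor$ signs.

*Type (A1).* Let $\ell=\lfloor\log L/\log10^5\rfloor\ge1$ and $r=k\ell$. Put $\omega=10^{-4}/\ell$, and let $\chi(x)$ be $x/\omega+1/2$ clipped to $[0,1]$. Define $g_0:\mathbb R^\ell\to[0,2^\ell-1]$ by

$$g_0(u)=\sum_{j=1}^\ell2^{j-1}\chi(u_j).$$

Let $f_0$ send the integer with binary digits $z_1,\dots,z_\ell$ to $\sqrt{2/\pi}\,(2z_j-1)_{j\le\ell}$, and interpolate linearly between consecutive integers. Then

$$\operatorname{Lip}(g_0)\le2^\ell/\omega,\qquad\operatorname{Lip}(f_0)\le2\sqrt\ell,\qquad|f_0|\le\sqrt\ell .$$

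The map $f_0\circ g_0$ equals the sign estimator unless some $|u_j|<\omega/2$, an event of probability at most $10^{-4}$. By Cauchy–Schwarz, this event contributes at most $10^{-2}\big(\mathbb E(|u|+\sqrt\ell)^4\big)^{1/2}\le0.06\ell$ to the error. The total error is below $\ell/2$.

Use $k$ parallel copies of the maps $x\mapsto\nu g_0(x/\nu)$ and $z\mapsto\nu f_0(z/\nu)$, which have the same Lipschitz bounds. On component $i$, add $iD$ to the first code coordinate. The codes then lie in $M$ translates of a box whose size does not depend on $D$. On the $i$-th translate, the decoder subtracts the shift, writes its estimate into block $i$, and sets the label to $iD$.

For large $D$, the encoder expands distances between different components by a factor of at most two, and the decoder does the same between different boxes. Both Lipschitz bounds above are at least two, so they remain valid on these unions. Kirszbraun's theorem extends both maps to the whole space with the same constants. Their product is at most

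$$2\cdot10^4\,\ell^{3/2}\,2^\ell\le10^{5\ell}\le L .$$

Finally, $r=k\ell\ge ck\log(eL)$. $\square$
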